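\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SPQ}{\mathsf{SPQ}}
\newcommand{\AG}{\mathbb{AG}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Bdg}{\mathsf{Bdg}}
\newcommand{\BCS}{\mathrm{BCS}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}

\title{A Short Completeness Proof for the Logic of Semi-Public Queries,
with a Necessary Correction to Its Induction Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of semi-public queries of Dolgorukov, Galimullin and Gladyshev
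describes groups of agents who buy answers to questions out of limited budgets.
Their main theorem asserts that a certain proof system is complete. We show that,
as printed, this is false when there are at least two agents. We extend the
induction rule for common knowledge from one query to a sequence of queries, and
give a short proof that the resulting system is sound and weakly complete for the
whole language. The same proof shows that the original system derives every valid
formula in which no common knowledge operator for two or more agents lies in the
scope of more than one query. The proof is an induction on subformulas with a
single modal case. It needs neither a Fischer--Ladner closure nor a complexity
measure on formulas.
\end{abstract}

\section{Introduction}

This paper gives a short completeness proof for the logic of semi-public queries
of Dolgorukov, Galimullin and Gladyshev \cite{DGG}. The logic combines individual
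and common knowledge, linear inequalities about costs and budgets, and an operator
$[?_G^A]$ for the event that group $G$ pays to learn whether $A$.

The main theorem of \cite{DGG}, Theorem~3.7, says that their proof system, which
we call $\SPQ$, derives every valid formula. We cannot prove this statement as
printed, because it is false. For $H=\{1,2\}$, the formula
\[
[?_H^q]C_Hp\ \to\ [?_H^\top][?_H^q]C_Hp
\]
is valid but not derivable (Theorem~\ref{thm:incomplete}). The truth lemma of
\cite{DGG} has no case for two consecutive queries, and the induction rule (RC2)
covers only one. We let that rule range over sequences of queries and call the
resulting system $\SPQ^*$. The language, the models and the axioms stay the same.
One argument then gives two results (Theorem~\ref{thm:complete}):
\begin{itemize}
\item $\SPQ^*$ derives every valid formula.
\item $\SPQ$ derives every valid formula in which no $C_H$ with $|H|\ge2$ lies in
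the scope of more than one query. This includes all valid formulas without nested
queries, which are those covered by the case analysis of \cite{DGG}.
\end{itemize}

Technically, we keep the finite canonical model but simplify the work around it.
The proof in \cite{DGG} uses a closure with fourteen clauses and a numerical
complexity measure subject to eight inequalities. It treats $K_i$, $C_H$,
$[?_G^A]K_i$ and $[?_G^A]C_H$ separately. We instead pair each subformula $\psi$
with the sequence $\sigma$ of queries above it, and prove the truth lemma for
$[\sigma]\psi$ by induction on $\psi$. The closure becomes a one-line list and the
measure disappears. The query case of the induction is an identity, and the four
modal cases become one comparison of greatest fixed points. The only theorem we
import for completeness concerns linear inequalities alone \cite{FHM}, and it is
used in \cite{DGG} as well.

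Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:ax} proves soundness
and completeness. Section~\ref{sec:inc}, on which the completeness proof does not
depend, shows that the original system needs correcting.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:disc}
concludes.

\section{Logic of Semi-public Queries}\label{sec:logic}

\subsection{Language}

Fix a countably infinite set of letters and a finite set $\AG$ of agents. We use
$A,B,D$ for propositional formulas and $G,H,J$ for \emph{groups}, that is,
non-empty sets of agents.\footnote{A query by the empty group would involve
division by zero. If $C_\emptyset$ is admitted, then $[\sigma]C_\emptyset\psi$ is
valid, and provable by (RC1) and Lemma~\ref{lem:seq}(a). This adds only a trivial
case to the proofs.} The \emph{terms} are $b_i$, the budget of agent $i$, and
$c_i(A)$, the cost of $A$ for $i$.

\begin{definition}[Language]
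Formulas are given by
\[
\varphi::=p\mid z_1t_1+\dots+z_nt_n\ge z\mid\neg\varphi\mid\varphi\wedge\varphi
\mid K_i\varphi\mid C_H\varphi\mid[a]\varphi,
\]
where the $t_k$ are terms, $z$ and the $z_k$ are integers, and $a={?_G^A}$ is a
\emph{query}.
\end{definition}

Letters and inequalities are \emph{atoms}. The other connectives and comparisons
are the usual abbreviations, and $E_H\varphi:=\bigwedge_{i\in H}K_i\varphi$.
Fractions are removed by clearing denominators. We write $A\approx B$ if $A$ is
propositionally equivalent to $B$ or to $\neg B$. The budget constraint of
$a={?_G^A}$ is
\[
\BCS(a):=\bigvee_{j\in G}\bigwedge_{i\in G}
\bigl(c_j(A)\le c_i(A)\wedge b_i\ge c_j(A)/|G|\bigr).
\]

\begin{definition}[Sequences of queries]
For $a={?_G^A}$, let $\Ans_i(a)$ be $\{A,\neg A\}$ if $i\in G$, and $\{\top\}$
otherwise. For a sequence of queries $\sigma=a_1\dots a_n$ with $n\ge0$, put
\begin{align*}
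[\sigma]\psi&:=[a_1]\dots[a_n]\psi, &
\Ans_i(\sigma)&:=\{B_1\wedge\dots\wedge B_n: B_k\in\Ans_i(a_k)\},\\
\beta_\sigma&:=\neg[\sigma]\bot, &
K_i^\sigma\chi&:=\beta_\sigma\to
\bigwedge_{D\in\Ans_i(\sigma)}\bigl(D\to K_i(D\to\chi)\bigr).
\end{align*}
The empty conjunction is $\top$.
\end{definition}

Thus $\beta_\sigma$ says that all of $\sigma$ can be paid for, and
$\Ans_i(\sigma)$ lists the combinations of answers that $i$ may hear.

\subsection{Semantics}

\begin{definition}[Model]
A \emph{model} $\cM=(W,(\sim_i)_{i\in\AG},\Cost,\Bdg,V)$ has a non-empty set $W$ of
states, equivalence relations $\sim_i$ on $W$, a valuation $V$ of the letters, and
non-negative rationals $\Cost_i(w,A)$ and $\Bdg_i(w)$. It is required that
$\Cost_i(w,\top)=0$, and that $\Cost_i(w,A)=\Cost_i(w,B)$ whenever $A\approx B$.
\end{definition}

\begin{definition}[Semantics]
Letters and Boolean connectives are interpreted as usual. An inequality is
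evaluated at $w$ by reading $c_i(A)$ as $\Cost_i(w,A)$ and $b_i$ as $\Bdg_i(w)$.
The formula $K_i\varphi$ holds at $w$ if $\varphi$ holds at all $v\sim_iw$, and
$C_H\varphi$ holds at $w$ if $\varphi$ holds at all states reachable from $w$ along
the relations $\sim_i$, $i\in H$. Finally, for $a={?_G^A}$,
\[
\cM,w\models[a]\varphi\quad\text{iff}\quad
\cM,w\models\BCS(a)\text{ implies }\cM^a,w\models\varphi.
\]
The \emph{updated model} $\cM^a$ is the restriction of $\cM$ to the states
satisfying $\BCS(a)$, with two changes for each $i\in G$. The $\sim_i$-links
between states that disagree on $A$ are removed, and $\Bdg_i(w)$ is lowered by
$\min_{j\in G}\Cost_j(w,A)/|G|$.
\end{definition}

We write $\ts\varphi$ for the set of states where $\varphi$ is true. Let $W^\sigma$
and $\sim_i^\sigma$ be the states and relations of the result $\cM^\sigma$ of
performing the queries of $\sigma$ in order. Call $X\subseteq W$
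\emph{$(\sigma,H)$-closed} if $w\in X$, $i\in H$ and $w\sim_i^\sigma v$ imply
$v\in X$. We use three observations.
\begin{itemize}
\item[(S1)] $W^\sigma=\ts{\beta_\sigma}$, and $[\sigma]\psi$ is true at $w$ iff
$w\notin W^\sigma$ or $\cM^\sigma,w\models\psi$.
\item[(S2)] $w\sim_i^\sigma v$ iff $w,v\in W^\sigma$, $w\sim_iv$, and some
$D\in\Ans_i(\sigma)$ is true at both $w$ and $v$.
\item[(S3)] $\ts{[\sigma]C_H\psi}$ is the largest $(\sigma,H)$-closed subset of
$\ts{[\sigma]\psi}$. The same holds for $\ts{[\sigma]K_i\psi}$ with $H=\{i\}$.
\end{itemize}
The first two follow by induction on $\sigma$, since updates do not change the
letters. For (S3), a state lies in the largest closed subset iff $[\sigma]\psi$
holds there and at all states reachable from it along the relations
$\sim_i^\sigma$, $i\in H$. By (S1), this is the truth condition of
$[\sigma]C_H\psi$.

\section{A Sound and Complete Axiomatisation}\label{sec:ax}

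Table~\ref{tab:ax} shows the system $\SPQ$ of \cite{DGG}. In (r$_\ge$), the formula
$\alpha^a$ charges the cheapest member's cost to the budgets in the inequality
$\alpha$. Which member is cheapest depends on the state, so we spell this out as
\[
\alpha^a:=\bigvee_{j\in G}\Bigl(\alpha_j\wedge\bigwedge_{i\in G}c_j(A)\le c_i(A)\Bigr),
\]
where $\alpha_j$ is $\alpha$ with $b_i$ replaced by $b_i-c_j(A)/|G|$ for all
$i\in G$. The system $\SPQ^*$ has in addition, for every sequence $\sigma$, the rule
\begin{equation}\tag{RC$^*$}
\text{from}\quad\chi\to\Bigl([\sigma]\psi\wedge\bigwedge_{i\in H}K_i^\sigma\chi\Bigr)
\quad\text{infer}\quad\chi\to[\sigma]C_H\psi.
\end{equation}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|ll|}
\hline
(Taut)& all instances of propositional tautologies\\
(I1)& $(s\ge z)\leftrightarrow(s+0t\ge z)$\\
(I2)& $(s\ge z)\to(s'\ge z)$, where $s'$ permutes the summands of $s$\\
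(I3)& $(\sum z_kt_k\ge z)\wedge(\sum z_k't_k\ge z')\to(\sum(z_k+z_k')t_k\ge z+z')$\\
(I4)& $(\sum z_kt_k\ge z)\leftrightarrow(\sum mz_kt_k\ge mz)$, for $m>0$\\
(I5)& $(s\ge z)\vee(s\le z)$\\
(I6)& $(s\ge z)\to(s>z')$, for $z>z'$\\
\hline
(K)& $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$\\
(T), (4), (5)& $K_i\varphi\to\varphi$,\quad $K_i\varphi\to K_iK_i\varphi$,\quad
 $\neg K_i\varphi\to K_i\neg K_i\varphi$\\
(C)& $C_H\varphi\to E_H(\varphi\wedge C_H\varphi)$\\
\hline
(B$^+$), (c$^+$), (c$^\top$)& $b_i\ge0$,\quad $c_i(A)\ge0$,\quad $c_i(\top)=0$\\
(c$^\approx$)& $c_i(A)=c_i(B)$, for $A\approx B$\\
\hline
(r$_p$)& $[a]p\leftrightarrow(\BCS(a)\to p)$\\
(r$_\ge$)& $[a]\alpha\leftrightarrow(\BCS(a)\to\alpha^a)$, for an inequality $\alpha$\\
(r$_\neg$)& $[a]\neg\varphi\leftrightarrow(\BCS(a)\to\neg[a]\varphi)$\\
(r$_\wedge$)& $[a](\varphi\wedge\psi)\leftrightarrow([a]\varphi\wedge[a]\psi)$\\
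(r$_{K1}$)& $[a]K_i\varphi\leftrightarrow(\BCS(a)\to K_i[a]\varphi)$, for $i\notin G$\\
(r$_{K2}$)& $[a]K_i\varphi\leftrightarrow\bigl(\BCS(a)\to
 \bigwedge_{B\in\{A,\neg A\}}(B\to K_i(B\to[a]\varphi))\bigr)$, for $i\in G$\\
\hline
(MP)& from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
(Nec)& from $\varphi$ infer $K_i\varphi$\\
(RC1)& from $\chi\to E_H(\chi\wedge\psi)$ infer $\chi\to C_H\psi$\\
(Rep)& from $\varphi\leftrightarrow\psi$ infer $[a]\varphi\leftrightarrow[a]\psi$\\
(RC2)& from $\chi\to[a]\psi$ and\\
& $\chi\wedge\BCS(a)\to E_{H\setminus G}\chi\wedge
 \bigwedge_{B\in\{A,\neg A\}}(B\to E_{H\cap G}(B\to\chi))$\\
& infer $\chi\to[a]C_H\psi$\\
\hline
\end{tabular}
\caption{The system $\SPQ$. Here $a={?_G^A}$, and $s,s'$ are linear combinations of
terms.}
\label{tab:ax}
\end{table}

\begin{theorem}[Soundness]\label{thm:sound}
Every theorem of $\SPQ^*$, and hence of $\SPQ$, is valid.
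\end{theorem}
\begin{proof}
The first three blocks of axioms hold by arithmetic and the definition of a model.
An update is a partial function on pointed models, defined exactly where $\BCS(a)$
holds. It keeps letters and costs, and changes budgets as $\alpha^a$ records. This
gives (r$_p$), (r$_\ge$), (r$_\neg$) and (r$_\wedge$), while (S1) and (S2) give
(r$_{K1}$) and (r$_{K2}$). The rules (MP) and (Nec) clearly preserve validity, and
so does (Rep), because a non-empty $\cM^a$ is a model. The premises of (RC1),
(RC2) and (RC$^*$) make $\ts\chi$ a $(\sigma,H)$-closed subset of
$\ts{[\sigma]\psi}$, where $\sigma$ is empty for (RC1) and is $a$ for (RC2). Their
conclusions follow by (S3).
\end{proof}

We turn to weak completeness. First we extend the reduction axioms to sequences,
then we build a finite model, and then we prove the truth lemma. In this section
$\vdash$ and ``consistent'' refer to one of the two systems, fixed throughout.

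\begin{lemma}\label{lem:seq}
For every sequence $\sigma$:
\begin{itemize}
\item[(a)] $[\sigma]$ provably commutes with $\wedge$ and $\to$, and $\vdash\psi$
implies $\vdash[\sigma]\psi$;
\item[(b)] $\vdash[\sigma]\neg\psi\leftrightarrow(\beta_\sigma\to\neg[\sigma]\psi)$;
\item[(c)] $\vdash[\sigma](B\to\psi)\leftrightarrow(B\to[\sigma]\psi)$ for
propositional $B$;
\item[(d)] $\vdash[\sigma]K_i\psi\leftrightarrow K_i^\sigma[\sigma]\psi$.
\end{itemize}
Also, $\vdash\beta_a\leftrightarrow\BCS(a)$ for a single query $a$.
\end{lemma}
\begin{proof}
Under the hypothesis $\neg\BCS(a)$ every formula $[a]\psi$ holds, by (Rep) and
(r$_\neg$) applied to $\neg\neg\psi$. Under the hypothesis $\BCS(a)$, the axioms
(r$_p$), (r$_\neg$) and (r$_\wedge$) say that $[a]$ fixes letters and commutes with
all Boolean connectives. These two cases prove $\beta_a\leftrightarrow\BCS(a)$ and,
for $\sigma=a$, the equivalences in (a) and (c). These equivalences iterate by
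(Rep). If $\vdash\psi$, then $[\sigma]\psi$ is equivalent to $[\sigma](p\to p)$ by
(Rep), and so to a tautology. For (b), rewrite $\neg\psi$ as $\psi\to\bot$ and
use (a).

Part (d) is trivial for the empty sequence, and for one query it is (r$_{K1}$) or
(r$_{K2}$). Assume it for $\sigma$. With $B$ ranging over $\Ans_i(a)$, we derive
\begin{align*}
[\sigma a]K_i\psi
&\leftrightarrow[\sigma]\Bigl(\beta_a\to\bigwedge_B\bigl(B\to K_i(B\to[a]\psi)\bigr)\Bigr)
&&\text{by (Rep)}\\
&\leftrightarrow\Bigl([\sigma]\beta_a\to\bigwedge_B\bigl(B\to[\sigma]K_i(B\to[a]\psi)\bigr)\Bigr)
&&\text{by (a), (c)}\\
&\leftrightarrow\Bigl([\sigma]\beta_a\to\bigwedge_B\bigl(B\to K_i^\sigma(B\to[\sigma a]\psi)\bigr)\Bigr)
&&\text{by (d) for $\sigma$, (c).}
\end{align*}
By (b), $\vdash\beta_{\sigma a}\leftrightarrow\beta_\sigma\wedge[\sigma]\beta_a$. So
expanding $K_i^\sigma$ turns the last formula into $K_i^{\sigma a}[\sigma a]\psi$.
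\end{proof}

The next lemma is the syntactic counterpart of (S3).

\begin{lemma}[Fixed point]\label{lem:fix}
Let $\Box$ be $C_H$, or let $\Box$ be $K_i$ and $H=\{i\}$. Put
\[
\gamma:=[\sigma]\Box\theta,\qquad
F(\chi):=[\sigma]\theta\wedge\bigwedge_{i\in H}K_i^\sigma\chi .
\]
\begin{itemize}
\item[(a)] $\vdash\gamma\to F(\gamma)$.
\item[(b)] Suppose that the system is $\SPQ^*$, or $|H|=1$, or $|\sigma|\le1$. Then
$\vdash\chi\to F(\chi)$ implies $\vdash\chi\to\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (T), (4) and (C), $\vdash\Box\theta\to\theta\wedge E_H\Box\theta$. Apply
Lemma~\ref{lem:seq}(a) and (d).

(b) Let $H=\{i\}$. Since $K_i^\sigma$ is monotone, the premise gives
$\vdash\chi\to K_i^\sigma[\sigma]\theta$, that is,
$\vdash\chi\to[\sigma]K_i\theta$. This also covers $\Box=C_{\{i\}}$, because
$\vdash K_i\theta\to C_{\{i\}}\theta$ by (4) and (RC1). For larger $H$ the claim is
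(RC$^*$). If $|\sigma|=1$, its premise yields the two premises of (RC2). If
$\sigma$ is empty, its premise yields that of (RC1).
\end{proof}

Costs and budgets are supplied by the following result.

\begin{fact}[{\cite[Section 4]{FHM}}]\label{fact}
A Boolean combination of linear inequalities with integer coefficients that holds
for all real values of its variables is derivable from (I1)--(I6) by propositional
logic.\footnote{The identity axiom $t\ge t$, which some presentations add, follows
from (I5) and (I2).}
\end{fact}

Call a formula \emph{local} if it contains no $K_i$ and no $C_H$. It may contain
queries. The truth of a local formula at $w$ depends only on the \emph{data} of
$w$, meaning its letters, costs and budgets. Indeed, these determine whether $w$
survives a query and what its data are afterwards.

\begin{lemma}\label{lem:local}
Every consistent local formula $\lambda$ is true in a one-state model.
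\end{lemma}
\begin{proof}
The axioms (r$_p$), (r$_\ge$), (r$_\neg$), (r$_\wedge$) and the rule (Rep) remove
the queries from $\lambda$, innermost first. By soundness we may thus assume that
it has none. Let $S$ consist of the terms of $\lambda$ and all $b_i$ and
$c_i(\top)$. Conjoin to $\lambda$ the finitely many instances of (B$^+$), (c$^+$),
(c$^\top$) and (c$^\approx$) whose terms lie in $S$, and take a consistent disjunct
of a disjunctive normal form of the result. Make true exactly the letters that
this disjunct asserts. By Fact~\ref{fact}, its inequalities and negated
inequalities have a real solution. They then have a rational one, since
Fourier--Motzkin elimination gives the same answer over $\mathbb Q$ and $\mathbb R$.
Give each $c_i(B)\notin S$ the value of a term $c_i(A)\in S$ with $A\approx B$ if
there is one, and $0$ otherwise. The conjoined axioms ensure that this is well
defined and yields a model.
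\end{proof}

Now fix a formula $\varphi$. A \emph{position} of $\varphi$ is a pair
$(\sigma,\psi)$, where $\psi$ is an occurrence of a subformula of $\varphi$ and
$\sigma$ lists the queries in whose scope it lies, outermost first. The formula $A$
in $?_G^A$ or $c_i(A)$ does not count as a subformula. Let $\Phi$ be the finite set
of formulas
\[
[\sigma]\psi,\qquad\beta_\sigma,\qquad D,\qquad K_i(D\to[\sigma]\psi),
\]
where $(\sigma,\psi)$ is a position, $i\in\AG$ and $D\in\Ans_i(\sigma)$.

\begin{definition}[Canonical model]
A state of $\cM^c$ is a consistent conjunction obtained by choosing, in a fixed
order, one of $\theta$ and $\neg\theta$ for each $\theta\in\Phi$. We put $w\sim_iv$
if $w$ and $v$ make the same choice for every member of $\Phi$ that begins with
$K_i$. The data of $w$ are obtained by applying Lemma~\ref{lem:local} to the
conjunction of its local choices.
\end{definition}

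Let $W$ be the set of these states, and write $w\vdash\theta$ for
$\vdash w\to\theta$. Propositional logic gives $\vdash\bigvee W$, so $W$ is
non-empty by soundness. For $\theta\in\Phi$, exactly one of $w\vdash\theta$ and
$w\vdash\neg\theta$ holds. By construction,
\begin{equation}\tag{L}
\cM^c,w\models\lambda\iff w\vdash\lambda\qquad\text{for all local }\lambda\in\Phi.
\end{equation}
In particular this applies to the formulas $\beta_\sigma$ and $D$.

\begin{lemma}\label{lem:K}
Let $\theta$ be any formula. If $v\vdash\theta$ for all $v\sim_iw$, then
$w\vdash K_i\theta$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the conjunction of the choices of $w$ for the members of $\Phi$
that begin with $K_i$. Every state either contradicts $\kappa$ or is
$\sim_i$-related to $w$. Since $\vdash\bigvee W$, we get $\vdash\kappa\to\theta$.
By (4) and (5), $\vdash\kappa\to K_i\kappa$, and so $\vdash\kappa\to K_i\theta$.
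\end{proof}

Call $\varphi$ \emph{shallow} if no occurrence of a $C_H$ with $|H|\ge2$ in
$\varphi$ lies in the scope of more than one query.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Suppose that the system is $\SPQ^*$ or that $\varphi$ is shallow. For every
position $(\sigma,\psi)$ of $\varphi$ and every $w\in W$,
\[
\cM^c,w\models[\sigma]\psi\iff w\vdash[\sigma]\psi.
\]
\end{lemma}
\begin{proof}
We use induction on $\psi$.

\textbf{Case} $\psi$ is an atom. Then $[\sigma]\psi$ is local, and (L) applies.

\textbf{Case} $\psi=\neg\theta$ or $\psi=\theta\wedge\theta'$. By
Lemma~\ref{lem:seq}(a) and (b), $[\sigma]\psi$ is provably, and hence also
semantically, equivalent to $\beta_\sigma\to\neg[\sigma]\theta$ or to
$[\sigma]\theta\wedge[\sigma]\theta'$. By (L) and the induction hypothesis, $w$
proves or refutes each component according to its truth value.

\textbf{Case} $\psi=[a]\theta$. Then $[\sigma]\psi$ is the formula
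$[\sigma a]\theta$, and the induction hypothesis applies to the position
$(\sigma a,\theta)$.

\textbf{Case} $\psi=\Box\theta$, where $\Box$ is $K_i$ or $C_H$. Take $H$, $\gamma$
and $F$ as in Lemma~\ref{lem:fix}. Our assumption makes part (b) of that lemma
available. We must show that $X:=\{w:w\vdash\gamma\}$ equals $Y:=\ts\gamma$.

\emph{Right-to-left.} By (S3), it suffices to show that $X$ is a
$(\sigma,H)$-closed subset of $\ts{[\sigma]\theta}$. Let $w\in X$. Then
$w\vdash F(\gamma)$ by Lemma~\ref{lem:fix}(a), so $[\sigma]\theta$ is true at $w$ by
the induction hypothesis. Let $w\sim_i^\sigma v$ with $i\in H$. By (S1), (S2) and
(L), we have $w\sim_iv$, $w\vdash\beta_\sigma\wedge D$ and $v\vdash D$ for some
$D\in\Ans_i(\sigma)$. From $w\vdash K_i^\sigma\gamma$ we get
$w\vdash K_i(D\to\gamma)$. This formula is in $\Phi$, so
$v\vdash K_i(D\to\gamma)$, and (T) gives $v\in X$.

\emph{Left-to-right.} Put $\chi:=\bigvee Y$. By Lemma~\ref{lem:fix}(b), it suffices
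to show $w\vdash F(\chi)$ for each $w\in Y$. We have $w\vdash[\sigma]\theta$ by (S3)
and the induction hypothesis. It remains to show, for $i\in H$ and
$D\in\Ans_i(\sigma)$, that
\[
w\vdash(\beta_\sigma\wedge D)\to K_i(D\to\chi).
\]
By (L) we may assume that $\beta_\sigma\wedge D$ is true at $w$. Let $v\sim_iw$. If
$D$ is false at $v$, then $v\vdash\neg D$. If $D$ is true at $v$, then by (S2)
either $v\notin W^\sigma$ or $w\sim_i^\sigma v$, and so $v\in Y$ by (S1) or (S3)
respectively. In all cases $v\vdash D\to\chi$. Lemma~\ref{lem:K} now gives
$w\vdash K_i(D\to\chi)$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every valid formula is derivable in $\SPQ^*$. Every valid shallow formula is
derivable in $\SPQ$.
\end{theorem}
\begin{proof}
A valid $\varphi$ is true at every state $w$ of its canonical model. The Truth
Lemma, with $\sigma$ empty and $\psi=\varphi$, gives $w\vdash\varphi$ for all
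$w\in W$. Since $\vdash\bigvee W$, we conclude $\vdash\varphi$.
\end{proof}

\begin{corollary}[Small models and decidability]\label{cor:small}
A satisfiable formula with $n$ positions, whose queries are nested to depth at most
$k$, has a model with at most $2^{n(2+2^{k+1}|\AG|)}$ states. Satisfiability is
decidable for the whole language.
\end{corollary}
\begin{proof}
A satisfiable formula is $\SPQ^*$-consistent, so some state of $\cM^c$ chooses it
and therefore satisfies it. The exponent is a bound on $|\Phi|$. In $\cM^c$ only
finitely many letters are true anywhere, and costs vanish outside finitely many
$\approx$-classes. Finite models of this kind can be enumerated, and truth in them
is computable. So the satisfiable formulas are recursively enumerable. By
Theorems~\ref{thm:sound} and~\ref{thm:complete}, so are the unsatisfiable ones.
\end{proof}

\section{Incompleteness of the Original Axiomatisation}\label{sec:inc}

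With one agent every formula is shallow, so $\SPQ$ is complete. With more agents it
is not. Let $1,2\in\AG$ and put
\[
H:=\{1,2\},\qquad d:={?_H^q},\qquad e:={?_H^\top},\qquad\gamma:=[d]C_Hp.
\]

\begin{theorem}\label{thm:incomplete}
If $|\AG|\ge2$, then $\gamma\to[e]\gamma$ is valid but not derivable in $\SPQ$.
\end{theorem}
\begin{proof}
The query $e$ costs nothing and removes no links, so $\cM^e=\cM$ for every model.
Hence $\psi\leftrightarrow[e]\psi$ is valid for all $\psi$. To show
underivability, we give $[e]$ a non-standard meaning that $\SPQ$ respects.

\textbf{A grid.} Let $\cM$ have the states $(m,n)\in\mathbb N^2$. The relation
$\sim_1$ is equality of first coordinates, $\sim_2$ is equality of second
coordinates, and any other $\sim_i$ is universal. All costs and budgets are $0$.
The letter $p$ is false only at $(0,0)$, and $q$ is true at $(m,n)$ iff
$|m-n|\le1$.

A \emph{$q$-path} is a finite sequence of $q$-states linked by $\sim_1$ or $\sim_2$.
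In any model with zero costs, $\gamma$ holds at a $q$-state iff no $q$-path leads
from it to a $\neg p$-state. Thus $\gamma$ is false at $(n,n)$, because of the path
$(n,n),(n,n-1),(n-1,n-1),\dots,(0,0)$. However, every $q$-path from $(n,n)$ to
$(0,0)$ has at least $n$ steps, since a step changes the sum of the coordinates by
at most $2$.

\textbf{A point at infinity.} Regard $\cM$ as a first-order structure with the
relations $\sim_i$ and, for every formula $\psi$, a unary predicate $P_\psi$ for its
truth set. Add to its first-order theory the following sentences about a new
constant $u$: $P_q(u)$, $\neg P_\gamma(u)$, and, for each $k$, ``no $q$-path of at
most $k$ steps leads from $u$ to a $\neg p$-state''. Any finitely many of these
hold of $(n,n)$ for large $n$. By first-order compactness the whole set has a model
$\cN$, with domain $N$.

From now on $P_\psi$ denotes a subset of $N$. We view $\cN$ as a model of our
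logic, with $V(r)=P_r$ for letters $r$ and with zero costs and budgets, and take
truth sets in $\cN$. Then
\begin{equation}\label{eq:u}
u\in\ts\gamma\qquad\text{and}\qquad u\notin P_\gamma.
\end{equation}

Call a map from formulas to subsets of $N$ \emph{regular} if it obeys the usual
truth clauses in $\cN$ for atoms, $\neg$, $\wedge$, $K_i$ and $C_J$. The following
properties pass from $\cM$ to $\cN$, because they are expressed by first-order
sentences:
\begin{itemize}
\item[(i)] $P_\psi=N$ for every valid $\psi$;
\item[(ii)] $P_{[e]\psi}=P_\psi$;
\item[(iii)] the map $\psi\mapsto P_\psi$ is regular.
\end{itemize}
Only the clause for $C_J$ in (iii) needs comment. If $J=\{i\}$, it is the clause for
$K_i$. If $|J|\ge2$, any two states of $\cM$, and hence of $\cN$, are joined by two
$J$-steps. So in both structures the clause says that $C_J\psi$ holds at a state
iff $\psi$ holds everywhere, which is first-order.

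\textbf{A mixed interpretation.} Let $\|\cdot\|$ be the unique regular map with
\[
\|[e]\psi\|=P_\psi,\qquad\|[a]\psi\|=\ts{[a]\psi}\quad\text{for }a\ne e.
\]
Call an occurrence of a query \emph{outermost} if it is in the scope of no other.
If all outermost queries of $\theta$ are $e$, then $\|\theta\|=P_\theta$ by (ii) and
(iii). If none of them is $e$, then $\|\theta\|=\ts\theta$. In either case
$\|\theta\|=N$ whenever $\theta$ is valid, using (i) in the first case.

We claim that $\|\theta\|=N$ for every theorem $\theta$ of $\SPQ$, by induction on
derivations. The first three blocks of axioms in Table~\ref{tab:ax} and the rules
(MP), (Nec) and (RC1) need only regularity. A reduction axiom, or a theorem
obtained by (Rep), is valid by Theorem~\ref{thm:sound}, and all its outermost
queries are the same. So the previous paragraph applies to it.

This leaves (RC2), say for the query $a$ and the conclusion $\chi\to[a]C_J\psi$. If
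both premises have value $N$, then by regularity $\|\chi\|$ is an $(a,J)$-closed
subset of $\|[a]\psi\|$. If $a\ne e$, then (S3) gives
$\|\chi\|\subseteq\ts{[a]C_J\psi}=\|[a]C_J\psi\|$. If $a=e$, then $\|\chi\|$ is a
subset of $P_\psi$ closed under $\sim_i$ for $i\in J$, and (iii) gives
$\|\chi\|\subseteq P_{C_J\psi}=\|[e]C_J\psi\|$. This proves the claim.

By \eqref{eq:u}, $u\in\|\gamma\|$ and $u\notin\|[e]\gamma\|$. So
$\gamma\to[e]\gamma$ is not a theorem of $\SPQ$.
\end{proof}

\section{Related Work}\label{sec:related}

The logic and the system $\SPQ$ are due to \cite{DGG}, which contains the only
earlier completeness argument for this logic that we know of. Choosing costs and
budgets state by state with the help of \cite{FHM} follows that paper. Its model
checking algorithm also labels subformulas by the queries above them, as our
positions do.

Finite models built from consistent conjunctions, and induction applied to a
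disjunction of states, are standard for dynamic logic \cite{KP} and for common
knowledge \cite{HM}. Induction rules for common knowledge after an action go back
to Baltag, Moss and Solecki \cite{BMS}; see also \cite[Chapter~7]{DEL}. Those two
treatments rely on a composition axiom, together with term rewriting or a
complexity measure. Baltag and Smets \cite{BS} explicitly treat common knowledge
after an event as a single operator, as we do in Lemma~\ref{lem:fix}.

The idea of a rule for sequences is not ours either. A remark in
\cite[Section~5.3]{BMS} says that dropping the composition axiom would call for
such a rule. {\AA}gotnes and W\'ang \cite{AW} use one for their resolution
operators, along with a reduction law for sequences analogous to
Lemma~\ref{lem:seq}(d). Theirs is the closest precedent for (RC$^*$). Its premise
asks for invariance along the original relations, whereas ours, like (RC2), takes
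the update into account.

Wang and Cao \cite{WC} used non-standard semantics to show that several natural
systems for public announcement logic are incomplete. Section~\ref{sec:inc} follows
that general method. We have not found its construction, or the incompleteness of
$\SPQ$, in the literature.

\section{Discussion and Future Work}\label{sec:disc}

The original system is complete exactly when there is one agent. For any finite
number of agents it is complete for shallow formulas, and it becomes complete for
all formulas once its induction rule is stated for sequences of queries. Working
with sequences is also what shortens the proof, since an ordinary induction on
subformulas can then pass through a query.

The bound in Corollary~\ref{cor:small} is singly exponential for each fixed nesting
depth, but doubly exponential in general. We therefore make no claim about the
NEXPTIME upper bound stated in \cite{DGG} when the depth is unbounded. It would also
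be interesting to know whether (RC$^*$) for sequences of some bounded length already
gives a complete system.

\end{document}
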